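# Regret of Bootstrapped Contextual Bandits via a Finite-Sample Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

BootLinUCB (Tang et al. 2021) builds the upper confidence bound (UCB) of a linear contextual bandit from a multiplier bootstrap. Its regret theorem consists of a finite-time inequality and the rate $O(A\sqrt T(\ln T)^2)$ for $A$ arms and $T$ rounds. The original route to this theorem first shows that the algorithm eventually learns every direction of the feature space. We give a short proof that needs no such step. It yields the sharper rate $O(A\sqrt T(\ln T)^{3/2})$ in fixed dimension, for the same algorithm. The finite-time inequality is false as printed. We prove a corrected version and show by explicit instances that each correction is needed.

## Introduction

A UCB algorithm for a contextual bandit adds an exploration bonus to the estimated reward of each arm. LinUCB (Chu et al. 2011) takes the bonus from a concentration inequality. BootLinUCB obtains most of it by resampling past residuals, as the following example illustrates.

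**Example 1.** *Let the features be orthonormal, and use ridge regression with parameter $\lambda$. An arm pulled $n$ times has residuals $\hat\epsilon_1,\dots,\hat\epsilon_n$. Apart from a cap, its bonus is an upper quantile of $\sum_s w_s\hat\epsilon_s/(n+\lambda)$ over random signs $w_s$, plus a correction proportional to $\sqrt n/(n+\lambda)^{3/2}$.*

The regret theorem is Theorem 6 of Tang et al. (2021), and it comes at the end of a chain. Their Theorem 1 bounds the regret of an abstract oracle. Their Theorem 4 validates the bonus under an asymptotic hypothesis, Condition 1, which requires $\|x_a\|_{V_t^{-1}}\to0$ for every arm. Their Lemmas 2 and 3 and Theorem 5 show that the algorithm enforces this hypothesis, and their Lemma 4 validates the bonus again after it is capped.

Any proof must also deal with the following effect of regularization.

**Example 2.** *In Example 1, let an arm have mean $1$ and noise $\pm1$. With probability $1/2$ its first reward is $0$, and then its residual and its bootstrap quantile both vanish. The noise contributes $1/(1+\lambda)$ to the estimation error, whereas the correction has order $(1+\lambda)^{-3/2}$. For large $\lambda$, the bonus does not cover the error.*

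There are thus two tasks: *(1) to validate the bonus without knowing how the algorithm explores, and (2) to account for the bias in the residuals.* Our contributions are:

- We validate the capped bonus for every fixed arm sequence in one step. Condition 1 and the three results that enforce it drop out, and nothing replaces them.
- We show that, for sub-Gaussian noise, the bias multiplies the failure probability by a constant. The algorithm therefore needs no change.
- We deduce the regret theorem with explicit constants, saving a factor $\sqrt{\ln T}$ in the rate. The proof uses no limits or martingales, and the only result it imports is Hoeffding's inequality.
- We give counterexamples that account for our departures from the printed statement. They are not used in the proof.

## Related Work

Earlier work on resampling in bandits follows a *randomization line* and a *confidence bound line*. The first explores by perturbing the estimates (Wu et al. 2022; Wan et al. 2023). The second, to which this paper belongs, draws on Arlot, Blanchard, and Roquain (2010). They showed that a sign-flip quantile computed from residuals is valid once a remainder term is added. Hao et al. (2019) applied this to multi-armed bandits, and Tang et al. (2021) to linear ones. Tamás, Szentpéteri, and Csáji (2024) give a parameter-free UCB algorithm for multi-armed bandits with symmetric rewards.

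Our tools come from this literature and from standard bandit theory. Lemma 1 adapts the argument of Arlot, Blanchard, and Roquain, also used by Hao et al. Lemma 2(b) is an elementary fixed-design form of an effect that Flynn et al. (2023) obtain from martingale mixtures: the ridge bias can be placed under the square root in the confidence radius. Lemma 3 uses the usual model of pre-drawn rewards (Lattimore and Szepesvári 2020). Its binomial factor already appears in Tang et al., and we credit the counting idea to them. The last step is the elliptical potential argument (Abbasi-Yadkori, Pál, and Szepesvári 2011).

We know of no other proof of the regret theorem. The supplementary file of Tang et al. was not available to us, so our comparison is with the chain of statements in their published paper.

## Contextual Bandit Model

There are $A$ arms. Arm $a$ has a feature vector $x_a\in\mathbb R^d$ with $\|x_a\|\le S$ and mean reward $\mu_a=x_a^T\theta_*$, where $\|\theta_*\|\le L$. The features span a space of dimension $m\ge1$.

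In round $t$ the learner picks $a_t$ from a given set $\mathcal A_t$ and observes $r_t=\mu_{a_t}+W_{a_t,t}$. The noise variables $W_{a,t}$ are independent and centered. Let $a_t^*$ be a best arm in $\mathcal A_t$. For $T\ge m$, define

$$\mathcal R_T=\sum_{t=1}^T\mathbb E[\mu_{a_t^*}-\mu_{a_t}],\qquad g_t=\max_{a,b\in\mathcal A_t}(\mu_a-\mu_b),\qquad N_t=\binom{t+A-2}{A-1}.$$

**Assumption 1.** *For each arm $a$, the variables $W_{a,t}$ have a common symmetric distribution. For each $t$, the features of $\mathcal A_t$ span a space of dimension $m$.*

This assumption is in force throughout. It collects the hypotheses of Tang et al.: identical distributions from their Theorem 1, symmetry from their Theorem 4, and the spanning condition from their Eq. (3). We call the noise *$\sigma$-sub-Gaussian*, with $\sigma>0$, if $\mathbb E e^{uW_{a,t}}\le e^{u^2\sigma^2/2}$ for all $a$, $t$ and real $u$.

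## BootLinUCB Algorithmic Framework

### Regularized Least Squares

In round $t$, sums over $s$ run from $1$ to $t-1$. For $\lambda>0$, put

$$V_{t-1}=\lambda I+\sum_s x_{a_s}x_{a_s}^T,\qquad \hat\theta_t=V_{t-1}^{-1}\sum_s x_{a_s}r_s,\qquad \|x\|_t^2=x^TV_{t-1}^{-1}x.$$

The true and empirical residuals are $\epsilon_s=\mu_{a_s}-r_s$ and $\hat\epsilon_s=x_{a_s}^T\hat\theta_t-r_s$. Write $c_s(x)=x^TV_{t-1}^{-1}x_{a_s}$ and $E_t(x)=\sum_s c_s(x)\epsilon_s$. Expanding $V_{t-1}$ gives

$$x^T(\theta_*-\hat\theta_t)=E_t(x)+\lambda x^TV_{t-1}^{-1}\theta_*,\tag{1}$$

$$\|x\|_t^2=\sum_s c_s(x)^2+\lambda\|V_{t-1}^{-1}x\|^2.\tag{2}$$

### Quantile Bootstrapping Oracle

The parameters are $\delta\in(0,1)$, levels $\alpha_t\in(0,1]$, and a finite function $\beta\ge0$. A *fixed design* is a deterministic arm sequence. Tang et al. choose $\beta$ so that, in every fixed design,

$$\mathbb P\big[E_t(x_a)>\beta(\alpha)\|x_a\|_t\big]\le\alpha.\tag{3}$$

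For sub-Gaussian noise, their Lemma 1 supplies $\beta(\alpha)=\sigma\sqrt{2\ln(1/\alpha)}$. We write $\beta_t=\beta(\alpha_t/A)$.

Let $w_s$ be independent uniform signs, and let $\mathbb P_w$ denote probability over these signs alone. The bootstrap quantile and its correction are

$$\hat q_t(x)=\min\Big\{z:\ \mathbb P_w\Big[\sum_s w_sc_s(x)\hat\epsilon_s>z\Big]\le\alpha_t(1-\delta)\Big\},$$

$$\Delta_t(x)=\beta_t\sqrt{2\ln\frac1{\alpha_t\delta}\,\sum_s c_s(x)^2\|x_{a_s}\|_t^2}.$$

The oracle returns $Q_t(x)=+\infty$ if $x$ lies outside the span of $x_{a_1},\dots,x_{a_{t-1}}$. Otherwise it returns the capped bonus

$$Q_t(x)=\min\{\hat q_t(x),\ 2SL-x^T\hat\theta_t\}+\Delta_t(x).\tag{4}$$

**Remark:** This is Algorithm 2 of Tang et al., with two points of notation settled. The quantile is the upper one, as in their Theorem 4. The correction uses the $t-1$ observations that the oracle receives, although their formula is indexed up to $t$.

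### BootLinUCB Algorithm

The algorithm pulls an arm of $\mathcal A_t$ that maximizes

$$U_t(a)=x_a^T\hat\theta_t+\lambda x_a^TV_{t-1}^{-1}\theta_*+Q_t(x_a)=\mu_a-E_t(x_a)+Q_t(x_a).\tag{5}$$

The second equality is (1). Tang et al. also describe a version that does not use $\theta_*$. We treat it after the proof.

## Analysis of the Bootstrapping Algorithm

We first validate the bonus in a fixed design, then pass to adaptive sampling and bound the regret. All proofs are in the supplementary section after the references.

### Non-Asymptotic Validity of the Bonus

The correction is designed for the event

$$G_t=\big\{|x_a^T(\theta_*-\hat\theta_t)|\le\beta_t\|x_a\|_t\ \text{ for every arm }a\big\}.$$

**Lemma 1.** *In every fixed design, and for every fixed $x$ with $\|x\|\le S$,*

$$\mathbb P\big[G_t\cap\{E_t(x)>Q_t(x)\}\big]\le\alpha_t.$$

**Remark:** The design may be arbitrarily uninformative. This is why we never have to study how the algorithm explores.

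Condition (3) controls only the first term in (1), while $G_t$ involves both. The next definition measures the difference.

**Definition 1.** *The bias factor $\kappa$ is the least number such that $\mathbb P[G_t^c]\le2\kappa\alpha_t$ for all $t\le T$ and all fixed designs.*

This number is always finite, so the definition adds no hypothesis.

**Lemma 2.** *(a) If $\beta-L\sqrt\lambda$ satisfies (3), then $\kappa\le1$.*

*(b) If the noise is $\sigma$-sub-Gaussian and $\beta(\alpha)=\sigma\sqrt{2\ln(1/\alpha)}$, then $\kappa\le e^{\lambda L^2/(2\sigma^2)}$.*

### Regret Upper Bound

**Lemma 3.** *Consider an event determined by the multiset of pairs $(a_s,r_s)$, $s<t$. If it has probability at most $\eta$ in every fixed design, then it has probability at most $N_t\eta$ under any algorithm.*

The three lemmas give the main theorem. We write $y^+=\max\{y,0\}$.

**Theorem 1.** *(i) Let $D_t=Q_t(x_{a_t})+Q_t(-x_{a_t})$. Under Assumption 1, BootLinUCB satisfies*

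$$\mathcal R_T\le\sum_{t=1}^m g_t+(A+2\kappa)\sum_{t=m+1}^T N_t\alpha_tg_t+\sum_{t=m+1}^T\mathbb E\big[\mathbf 1_{G_t}D_t^+\big].\tag{6}$$

*(ii) Suppose also that the noise is $\sigma$-sub-Gaussian, $\beta(\alpha)=\sigma\sqrt{2\ln(1/\alpha)}$ and $\alpha_t=1/(tN_t)$. With $\ell=\ln\frac{AT^A}{\delta(1-\delta)}$,*

$$\mathcal R_T\le2SL\Big(m+\big(A+2e^{\lambda L^2/(2\sigma^2)}\big)\ln T\Big)+12\sigma\ell\sqrt{\Big(1+\frac{S^2}\lambda\Big)mT\ln\Big(1+\frac{TS^2}\lambda\Big)}.$$

*Hence $\mathcal R_T=O\big(A\sqrt{mT}(\ln T)^{3/2}\big)$ for $T\ge2$, with a constant depending only on $S,L,\lambda,\sigma,\delta$.*

**Remark:** Part (ii) implies the rate $O(A\sqrt T(\ln T)^2)$ of Tang et al., whose constant must depend on the dimension (Instance 1 below). Part (i) is their finite-time inequality, with the last sum restricted to $G_t$ and with three corrections.

1. They print a difference of the two bonuses, although their Theorem 1 has the sum. The difference gives a false bound (Instance 1).
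2. They print $4A$ where we have $A+2\kappa$. Our coefficient is no larger when $\kappa\le3A/2$. This holds in case (a) of Lemma 2, and in case (b) when $\lambda L^2\le2\sigma^2\ln(3A/2)$. In general $4A$ is too small (Instance 2).
3. They omit the positive part. The cap can make $D_t$ negative, and the bound with $\mathbb E[D_t]$ is false (Instance 3).

## Counterexamples on Synthetic Instances

**Setting.** We take $S=\sigma=1$, $\delta=1/2$ and $\beta(\alpha)=\sqrt{2\ln(1/\alpha)}$. Unless stated otherwise, $\alpha_t=1/(tN_t)$. The vectors $e_i$ are orthonormal. By the symmetry of the signs, $\hat q_t(x)=\hat q_t(-x)\ge0$ for $t\ge2$.

**Instance 1: the sign and the dimension.** Let $k$ be large, $T=k^5$, $\gamma=1/(4k)$, $\lambda=L=1$ and $\theta_*=e_0$, with zero noise. The features are $\gamma e_0$, the long vectors $e_1,\dots,e_k$, and the short vectors $k^{-2}e_1,\dots,k^{-2}e_k$. Thus $A=2k+1$ and $m=k+1$. The optimal arm $\gamma e_0$ is always offered, with the long arms for $t\le m$ and with the short arms afterwards.

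The first $m$ rounds pull each offered arm once. Later $N_t\ge\binom{3k}{k}\ge e^k$, so $\beta_t\sqrt{2\ln(1/(\alpha_t\delta))}$ lies between $2k$ and $O(k\ln k)$. In each such round some short arm $i$ has at most $k^4$ pulls, so $e_i^TV_{t-1}e_i\le3$. The single pull of $e_i$ then gives that arm an index of at least $2k\cdot k^{-2}3^{-3/2}>1/(3k)$.

The optimal arm, pulled once, has index $\gamma+O(\gamma^3k\ln k)<1/(3k)$, so it is never pulled again. Therefore

$$\mathcal R_T=(T-1)\gamma=\Theta(k^4)=\Theta(A\sqrt{mT}),$$

whereas $A\sqrt T(\ln T)^2=o(k^4)$. Also $Q_t(x_{a_t})=Q_t(-x_{a_t})$ for $t>m$, so the bound with a minus sign is only $O(\ln k)$.

**Instance 2: the bias factor.** Fix $\rho\in(0,1/2)$ and let $T$ be large. Take two arms $e_1,e_2$, both always offered, with $1+\lambda=T^\rho$, $\gamma=T^{-\rho}/2$, $\theta_*=(1,1-\gamma)$ and $L=2$. The noise is $\pm1$ on arm 1 and $\pm\gamma/2$ on arm 2.

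Rewards and fitted values lie in $[0,2]$, so $|\hat\epsilon_s|\le2$, $\hat q_t\le2$, and the cap has no effect. By Hoeffding's inequality, an arm with $n$ pulls has $Q_t(\pm x_a)=O(n^{-1/2}\ln T)$, uniformly in $\lambda$. With coefficient $4A$, the right side of (6) is thus $O(\sqrt T\ln T)$.

With probability $1/2$, the first reward of arm 1 is $0$. Until that arm is pulled again, Example 2 gives $U_t(1)=1-2\gamma+O(\gamma^{3/2}\ln T)$, while $U_t(2)\ge1-3\gamma/2$. So it is never pulled again, and $\mathcal R_T=\Omega(T^{1-\rho})$. Since $\rho$ is arbitrary, this also shows that the constant in the rate cannot be polynomial in $\lambda$.

**Instance 3: the positive part.** Take one arm $x=1$ with $\theta_*=0$, noise $\pm1$, $\lambda=1$, $L=1/T$ and $\alpha_t=1/2$ for $t\le T$. Then $\mathcal R_T=g_t=0$. For $t\ge2$, (4) gives

$$D_t\le4/T+2\Delta_t(1)-\big(|\hat\theta_t|-\hat q_t(1)\big)^+.$$

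Here $\Delta_t(1)=O(1/t)$, and Hoeffding's inequality gives $\hat q_t(1)\le4/\sqrt{t-1}$. Since $\sqrt t\,\hat\theta_t$ is asymptotically standard normal, the subtracted term has mean $\Omega(t^{-1/2})$. Hence $\sum_{t=2}^T\mathbb E[D_t]<0$ for large $T$.

## Conclusion

The regret guarantee of BootLinUCB does not require any statement about the long-run behavior of its design. A sign-flip test, a union bound over pull counts and a Chernoff bound supply the confidence statements that the usual UCB argument needs. They give a sharper rate for the same algorithm, together with a corrected finite-time inequality.

## Supplementary Material: Proofs

We use the inequality of Hoeffding (1963) in the following form. For every real vector $v$ and every $\eta\in(0,1)$,

$$\mathbb P_w\Big[\sum_s w_sv_s>\|v\|\sqrt{2\ln(1/\eta)}\Big]\le\eta.\tag{7}$$

### Proof of Lemma 1

Write $c_s=c_s(x)$ and $F(z)=\mathbb P_w[\sum_s w_sc_s\epsilon_s\ge z]$. Condition on the magnitudes $|\epsilon_s|$, which determine $F$. By symmetry and independence, $E_t(x)$ then takes finitely many values and has upper tail $F$. The values $z$ with $F(z)\le\alpha_t$, if there are any, have total mass $F(z_0)$, where $z_0$ is the least of them. Hence

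$$\mathbb P\big[F(E_t(x))\le\alpha_t\big]\le\alpha_t.$$

It remains to show that $G_t$ and $E_t(x)>Q_t(x)$ together imply $F(E_t(x))\le\alpha_t$. By (1) and $\|\lambda V_{t-1}^{-1}\|\le1$, we always have $E_t(x)\le2SL-x^T\hat\theta_t$. So $E_t(x)>Q_t(x)$ forces $E_t(x)>\hat q_t(x)+\Delta_t(x)$. On $G_t$ we also have $|\epsilon_s-\hat\epsilon_s|\le\beta_t\|x_{a_s}\|_t$. The definition of $\hat q_t$ and (7) now give

$$\begin{aligned}F(E_t(x))&\le\mathbb P_w\Big[\sum_s w_sc_s\hat\epsilon_s>\hat q_t(x)\Big]+\mathbb P_w\Big[\sum_s w_sc_s(\epsilon_s-\hat\epsilon_s)>\Delta_t(x)\Big]\\&\le\alpha_t(1-\delta)+\alpha_t\delta=\alpha_t.\qquad\blacksquare\end{aligned}$$

### Proof of Lemma 2

Fix a design and an arm $a$. We may assume $x_a\ne0$. Put $z=V_{t-1}^{-1}x_a$ and $Y=x_a^T(\theta_*-\hat\theta_t)=E_t(x_a)+\lambda z^T\theta_*$. We bound $p=\mathbb P[|Y|>\beta_t\|x_a\|_t]$, and each claim then follows by summing over the $A$ arms.

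(a) By (2), $|\lambda z^T\theta_*|\le L\sqrt\lambda\|x_a\|_t$. The hypothesis and the symmetry of $E_t(x_a)$ give $p\le2\alpha_t/A$.

(b) For real $u$, the AM–GM inequality gives

$$u\lambda z^T\theta_*\le\frac{u^2\sigma^2\lambda\|z\|^2}2+\frac{\lambda L^2}{2\sigma^2}.$$

By independence and (2), it follows that $\mathbb E e^{uY}\le e^{\lambda L^2/(2\sigma^2)}e^{u^2\sigma^2\|x_a\|_t^2/2}$. Markov's inequality with $u=\pm\beta_t/(\sigma^2\|x_a\|_t)$ yields

$$p\le2e^{\lambda L^2/(2\sigma^2)}e^{-\beta_t^2/(2\sigma^2)}=2e^{\lambda L^2/(2\sigma^2)}\alpha_t/A.\qquad\blacksquare$$

### Proof of Lemma 3

Draw an independent i.i.d. reward sequence for each arm in advance, and let the $j$-th pull of an arm reveal its $j$-th entry. This does not change the law of the history.

There are $N_t$ vectors $(n_1,\dots,n_A)$ of nonnegative integers with sum $t-1$. For each such vector, the first $n_a$ entries of each arm $a$ form the data of a fixed design, so they satisfy the event with probability at most $\eta$. The observed multiset is always one of these $N_t$ multisets. A union bound finishes the proof. $\blacksquare$

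### Proof of Theorem 1

**(i)** In each round $t\le m$, some offered arm lies outside the span of the earlier features. Exactly these arms have infinite index, so one of them is pulled. These rounds cost at most $\sum_{t\le m}g_t$, and afterwards every index is finite.

Fix $t>m$. Let $B_t$ be the event that $G_t$ fails, or that $E_t(x)>Q_t(x)$ for one of the $A$ vectors $x_{a_t^*}$ and $-x_a$, $a\ne a_t^*$. By Lemma 1 and Definition 1, it has probability at most $(A+2\kappa)\alpha_t$ in every fixed design. Reordering the observations changes none of $E_t$, $Q_t$ and $G_t$. Lemma 3 therefore gives $\mathbb P[B_t]\le(A+2\kappa)N_t\alpha_t$ under the algorithm.

Outside $B_t$, either $a_t=a_t^*$ or, by (5),

$$\mu_{a_t^*}\le U_t(a_t^*)\le U_t(a_t)=\mu_{a_t}+E_t(-x_{a_t})+Q_t(x_{a_t})\le\mu_{a_t}+D_t.\tag{8}$$

Thus $\mu_{a_t^*}-\mu_{a_t}\le g_t\mathbf 1_{B_t}+\mathbf 1_{G_t}D_t^+$ in all cases. Taking expectations and summing proves (6).

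**(ii)** Since $g_t\le2SL$ and $N_t\alpha_t=1/t$, the first two terms of (6) total at most $2SL(m+(A+2\kappa)\ln T)$. Lemma 2(b) bounds $\kappa$.

For the last term, note that $N_t\le t^{A-1}$. Hence $\ln\frac1{\alpha_t\delta}$ and $\ln\frac1{\alpha_t(1-\delta)}$ are at most $\ell$, and $\beta_t\le\sigma\sqrt{2\ell}$. Let $M=\max_{a,\,s\le T}|W_{a,s}|$. For $u>0$, Jensen's inequality gives

$$e^{u\mathbb EM}\le2AT\,e^{u^2\sigma^2/2}\le e^{\ell+u^2\sigma^2/2}.$$

Taking $u=\sqrt{2\ell}/\sigma$ shows that $\mathbb EM\le\sigma\sqrt{2\ell}$.

For $s<t$ we have $V_{t-1}\succeq x_{a_s}x_{a_s}^T$, so $\|x_{a_s}\|_t\le1$. On $G_t$ this gives $|\hat\epsilon_s|\le M+\beta_t$. By (7) and (2), on $G_t$,

$$\hat q_t(x)\le\sqrt{2\ell}\,(M+\beta_t)\|x\|_t,\qquad\Delta_t(x)\le\sqrt{2\ell}\,\beta_t\|x\|_t.$$

Consequently, for $t>m$,

$$\mathbf 1_{G_t}D_t^+\le2\sqrt{2\ell}\,\big(M+2\sigma\sqrt{2\ell}\big)\|x_{a_t}\|_t.\tag{9}$$

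Finally, put $h_t=\|x_{a_t}\|_t^2\le S^2/\lambda$. Then $h_t\le(1+S^2/\lambda)\ln(1+h_t)$ and $1+h_t=\det V_t/\det V_{t-1}$. At most $m$ eigenvalues of $V_T/\lambda$ differ from $1$, and each is at most $1+TS^2/\lambda$. Telescoping and the Cauchy–Schwarz inequality give, on every sample path,

$$\sum_{t=1}^T\|x_{a_t}\|_t\le\sqrt{\Big(1+\frac{S^2}\lambda\Big)mT\ln\Big(1+\frac{TS^2}\lambda\Big)}.\tag{10}$$

Sum (9), apply (10), and take expectations. Since $2\sqrt{2\ell}\,(\mathbb EM+2\sigma\sqrt{2\ell})\le12\sigma\ell$, the stated bound follows. The rate follows from $m\le A$ and $\ell=O(A\ln T)$. $\blacksquare$

**Remark:** For implementation, Tang et al. replace $\lambda x_a^TV_{t-1}^{-1}\theta_*$ in (5) by $L\sqrt\lambda\|x_a\|_t$. This raises the index by an amount between $0$ and $2L\sqrt\lambda\|x_a\|_t$. The right side of (8) then gains $2L\sqrt\lambda\|x_{a_t}\|_t$, and by (10) the rate is unchanged.
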